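# When Do Markov Chains without Shared Parameters Have a Sufficient Reachability Order?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity of a parametric Markov chain can be proved by ordering the successors of each parametric state by their reachability probabilities. Deciding whether one given state is below another is coNP-hard, even if no parameter is shared between states. This paper shows that, without sharing, deciding whether *all* the required comparisons can be made is easier. The problem is in P for interval Markov chains, and for simple chains without shared parameters on a box. More generally, for interval chains and for linear chains without shared parameters on a box, the sign patterns of the local derivatives can be listed with polynomial delay. If only the graph is given and the successors of every state are to be ordered, there is a single obstruction, a directed bridge, and its presence can be decided in quadratic time. Existence of the order becomes coNP-hard once each parameter may occur at two states.

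## 1 Introduction

The basic task of a probabilistic model checker is to compute the probability that a Markov chain (MC) reaches a target. Transition probabilities that are not known exactly may be replaced by intervals [14] or by expressions over parameters [3]. The latter gives parametric Markov chains (pMCs). Their analysis is expensive, but it simplifies greatly if the reachability probability is monotonic in the parameters.

Spel, Junges and Katoen [19] prove monotonicity with *reachability orders*. Such an order places one state below another only if its reachability probability is never larger. The order is *sufficient* if it totally orders the successors of every parametric state. Their algorithm builds an order by propagation along the graph. When propagation gets stuck, it branches over the possible outcomes of a comparison.

This heuristic approach is motivated by the cost of a single comparison. That problem is coETR-complete in general [6,19]. It remains coNP-complete when the probabilities at different states vary independently, as it then contains the directed two-disjoint-paths problem [15]. Subsequent polynomial-time methods therefore under-approximate the order, or compute only its equivalence classes [6,7,15].

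However, a sufficient order requires all successor comparisons to succeed together, and hardness of one comparison does not imply hardness of their conjunction. This paper asks *when a sufficient order exists, and how hard it is to find*. We answer the question for chains in which no parameter is shared between states. Cycles are allowed throughout.

We first suppose that only the graph is known. Two states are then incomparable exactly when the graph contains a *bridge* on them, which is a stretched copy of a five-state example from [19]. Whether the successors of every state are totally ordered can be decided in quadratic time.

We then take the numbers into account. For interval MCs, and for linear pMCs without shared parameters on a box, we list with polynomial delay the sign patterns that the local derivatives take on open sets. For such pMCs, monotonicity in *all* parameters is thus decidable in polynomial time, although monotonicity in *one* is coNP-hard. If $k$ parameters are non-monotonic, we identify them in time $2^k$ times a polynomial. The exponent cannot be improved to $o(k)$ under the exponential time hypothesis (ETH).

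The underlying idea is to consider the first comparison that fails as the probabilities move continuously. At that moment all comparisons still hold weakly, so they may be used to prove each other. The main difficulty is that many comparisons can fail at the same moment. We show that only quadratically many such groups need to be considered, and that they can be read off one matrix.

For linear pMCs with shared parameters, our algorithms give a sound test by way of the standard relaxation. A complete polynomial-time test is impossible there unless P = NP. (The appendix contains the proofs.)

## 2 Preliminaries and Problem Statement

A *pMC* $\mathcal M$ has a finite state set $S$, an initial state $s_I$, parameters $p_1,\dots,p_n$, and a transition matrix $P$ of polynomials with rational coefficients. A region $R\subseteq\mathbb R^n$ is *graph-preserving* if every $u\in R$ yields an MC in which all transitions that are not identically zero have positive probability. All our regions are graph-preserving.

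After the usual preprocessing there are two *terminals*, the target $\top$ and the sink $\bot$, and every other state can reach both. Terminals have no successors, so their rows in $P$ are zero. The *value vector* $v(u)$ of probabilities to reach $\top$ is the unique solution of

$$v=P(u)\,v+e_\top. \tag{1}$$

We write $v_s$ for its entry at $s$. Only $\bot$ has value $0$, and only $\top$ has value $1$. Let $\partial_i$ denote the derivative in $p_i$. On an open convex region, $p_i$ is *monotonic* if $\partial_i v_{s_I}$ does not take both signs.

**Definition 1 (Reachability orders [19]).** The *exhaustive order* is given by $a\preceq b$ iff $v_a(u)\le v_b(u)$ for all $u\in R$. A *reachability order* is a pre-order contained in it. It is *sufficient* if it totally orders the successors of every state at which a parameter occurs.

**Definition 2 (Unshared pMC, gap).** A pMC is *unshared* if its transitions are linear and each parameter $p_i$ occurs at only one state $s_i$. That is,

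$$P(u)=P_0+\sum_{i=1}^n u_i\,e_{s_i}d_i^{\mathsf T}\qquad\text{with } d_i\in\mathbb Q^S .$$

The states $s_i$ need not be distinct. The *gap* of $p_i$ is the rational function $g_i=d_i^{\mathsf T}v$.

A pMC is *simple* if each parametric state has two outgoing transitions, labelled $p$ and $1-p$ for some parameter $p$. A gap is then the difference between the values of two successors.

The sign of the gap defines local monotonicity in [19]. With $F=(I-P)^{-1}$, differentiating (1) gives

$$\partial_i v=F e_{s_i}\,g_i . \tag{2}$$

The entry $F(s_I,s_i)$ is the expected number of visits to $s_i$. So if $s_i$ is reachable, then $p_i$ is monotonic iff $g_i$ does not take both signs.

*Example 1.* Let the initial state move to $a$ with probability $r$ and to $b$ otherwise. Let $a$ and $b$ move to $\top$ with probabilities $p$ and $q$, respectively, and to $\bot$ otherwise. This is the graph of $\mathcal M_3$ in [19, Fig. 1(c)]. The gaps of $p,q,r$ are $1,\,1,\,p-q$. On $(0,1)^3$, the parameter $r$ is not monotonic and no sufficient order exists.

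An *interval MC* labels each transition with a positive rational or with a non-empty open rational interval in $(0,1)$, such that every non-terminal state admits a distribution. We regard it as an unshared pMC as follows. Fix an admissible rational matrix $P_0$. For each state $s$ and each pair $\{t,t'\}$ of its interval-labelled successors, take a parameter at $s$ with $d=e_t-e_{t'}$. Let $R$ consist of all $u$ for which $P(u)$ is admissible. Then $P(R)$ is exactly the set of admissible matrices.

An *instance* is either an interval MC or an unshared pMC on a bounded open rational box. In both cases $R$ is a product of open convex sets, one for each state. By continuity, a full-dimensional closed graph-preserving box has the same orders and monotonic parameters as its interior.

The following result delimits what can be expected. For cyclic chains, the coNP-hardness in part (a) is known [7,15].

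**Theorem 1.** *Consider acyclic simple pMCs on $(0,1)^n$.*

*(a) For unshared pMCs, monotonicity in a given parameter is coNP-complete. Under ETH, it cannot be decided in time $2^{o(n)}|\mathcal M|^{O(1)}$.*

*(b) If each parameter may occur at two states, then existence of a sufficient order and monotonicity in all parameters are both coNP-hard.*

**Problem statement.** Given an instance, decide in polynomial time whether every gap keeps its sign. For interval MCs and simple instances, decide whether a sufficient order exists, and construct one if it does.

## 3 An Exact Criterion from the Graph Structure

In this section only the graph is given. An *assignment* chooses a positive probability for each edge, giving a distribution at each non-terminal. The order $\preceq$ refers to all assignments, so it is the never-worse relation of [15]. We call the graph *orderable* if $\preceq$ totally orders the successors of every state. In that case $\preceq$ is a sufficient order for every pMC with this graph, on every graph-preserving region.

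**Bridges.** A non-terminal $s$ is *flat* under $x\in\mathbb R^S$ if $x_t=x_s$ for all its successors $t$.

**Lemma 1.** *A vector $x$ with $x_\bot=0$ and $x_\top=1$ is the value vector of an assignment iff every non-terminal is flat, or has both a successor of larger value and a successor of smaller value.*

A state $z$ *dominates* $s$ if every path from $s$ to a terminal contains $z$. Then $z$ is reached from $s$ almost surely, so $v_s=v_z$ under every assignment.

**Definition 3 (Bridge).** A *bridge on $a$ and $b$* consists of two simple paths, starting in $a$ and in $b$, and two sets $S^+\ni\top$ and $S^-\ni\bot$, such that:

- the two paths and the two sets are pairwise disjoint;
- every state of $S^+$ can reach $\top$ within $S^+$, and every state of $S^-$ can reach $\bot$ within $S^-$;
- the last state of each path has a successor in $S^+$ and a successor in $S^-$.

A path may consist of a single state. Contracting each of the four parts to one state, and dropping superfluous edges, gives the states $a,b,\top,\bot$ of Example 1. The next theorem says that this example is the only obstruction.

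**Theorem 2.** *For states $a$ and $b$ of a graph, the following are equivalent:*

1. *Neither $a\preceq b$ nor $b\preceq a$.*
2. *No state dominates both $a$ and $b$, and some assignment has $v_a=v_b$.*
3. *There is a bridge on $a$ and $b$.*

*Hence a graph is orderable iff it has no bridge on two successors of the same state.*

**Closed sets.** We test for bridges without searching for disjoint paths. Call a graph *reduced* if no state is dominated by another. Merging each state into its last dominator gives a reduced graph and preserves $\preceq$. This is the collapse of equivalent states from [6,7].

A reduced graph has a *directed st-numbering* [2,10]. This is a linear order of the states with $\bot$ first and $\top$ last, in which every other state has an earlier and a later successor. Fix such a numbering.

**Definition 4 (Candidate graph, closed set).** For each non-terminal $s$, list its successors in increasing order as $\mathrm{lo}(s)=t_1,\dots,t_d=\mathrm{hi}(s)$. The *candidate graph* $H$ on $S$ has the *sibling arcs* $t_i\to t_{i+1}$ and the arcs $\mathrm{lo}(s)\to s\to\mathrm{hi}(s)$. A set $X\subseteq S$ is *closed* if:

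- (C1) every path of $H$ between two states of $X$ stays in $X$;
- (C2) if $X$ contains a non-terminal $s$ and one of $\mathrm{lo}(s),\mathrm{hi}(s)$, then it contains both.

The *closure* of a set is the least closed set containing it.

The arcs of $H$ are conjectured inequalities. If they all hold weakly and $v_a=v_b$, then every state in the closure of $\{a,b\}$ has this same value. A terminal in the closure therefore refutes the tie. This reasoning is circular, since it uses all the conjectures to prove each one. It is nevertheless sound and complete.

**Lemma 2.** *A reduced graph is orderable iff, for every sibling arc $a\to b$, the closure of $\{a,b\}$ contains a terminal. In that case $\preceq$ is the reachability relation of $H$.*

**Theorem 3.** *Whether a graph with $m$ edges is orderable can be decided in time $O(m^2)$. If it is, the exhaustive order can be computed within the same bound.*

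*Example 2.* Consider a gambler's ruin with capital $1,\dots,4$ and a clock bit $\tau$. With $\bar\tau=1-\tau$, the successor sets are

$$1_\tau:\{\bot,2_\tau\},\qquad 2_\tau:\{1_{\bar\tau},3_{\bar\tau}\},\qquad 3_\tau:\{2_\tau,4_\tau\},\qquad 4_\tau:\{3_{\bar\tau},\top\}.$$

The propagation rules of [19, Lemmas 3 and 6] place $1_\tau$ below $2_\tau$ and $3_{\bar\tau}$ below $4_\tau$, and then stop. They leave the successors of $2_\tau$ and $3_\tau$ unordered.

Number the states by capital. The closure of $\{1_\tau,3_\tau\}$ contains $2_\tau$ by (C1), and hence $\bot$ by (C2). The closure of $\{2_\tau,4_\tau\}$ contains $3_{\bar\tau}$, and hence $\top$. The remaining sibling arcs already have a terminal as an end. So the graph is orderable. Note that the comparisons at the states $2_\tau$ were justified by those at the states $3_\tau$, and conversely.

## 4 Automatically Ordering Successors on a Region

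Theorem 3 ignores the region and the constant probabilities, and it orders the successors of non-parametric states as well. We now remove these limitations. Fix an instance.

**Definition 5 (Pattern).** An index $i$ is *active* if $g_i$ is not identically zero. Let $A$ be the set of active indices. A point $u\in R$ is *generic* if $g_i(u)\ne0$ for all $i\in A$. A *pattern* is a vector $\operatorname{sgn}g(u)$ with $u$ generic. The set of patterns is denoted $\Sigma$.

Generic points are dense in $R$. Hence every gap keeps its sign iff $|\Sigma|=1$.

One could try to list $\Sigma$ by fixing one sign after another, as in the assumption tree of [19]. By Theorem 1(a), it is NP-hard to tell whether even the first assumption can be met. We instead move between complete patterns. This needs a test for candidates (Sect. 4.1), a first pattern (Sect. 4.2), and a small set of moves (Sect. 4.3).

### 4.1 Checking a candidate

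Let $\sigma\in\{-,0,+\}^n$. The signs $\sigma$ determine rows $\mu_s^-$ and $\mu_s^+$ such that

$$\mu_s^-x=\inf_{u\in R}P(u)(s,\cdot)\,x,\qquad \mu_s^+x=\sup_{u\in R}P(u)(s,\cdot)\,x$$

for every $x$ with $\operatorname{sgn}(d_i^{\mathsf T}x)=\sigma_i$ for all $i$. On a box, set each parameter to the bound indicated by its sign. In an interval MC, start from the lower bounds and hand out the remaining mass greedily, in the order that $\sigma$ prescribes on the successors [11]. If $\sigma$ prescribes no consistent order, it is rejected at once.

**Lemma 3.** *The vectors $v(u)$ with $u\in R$ and $\operatorname{sgn}g(u)=\sigma$ are exactly the solutions $x$ of the following linear system, where $s$ ranges over the non-terminals:*

- *$x_\bot=0$, $x_\top=1$, and $\operatorname{sgn}(d_i^{\mathsf T}x)=\sigma_i$ for all $i$;*
- *$x_s=P_0(s,\cdot)\,x$, if no parameter at $s$ has $\sigma_i\ne0$;*
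- *$\mu_s^-x<x_s<\mu_s^+x$, otherwise.*

Once $A$ is known, one linear program thus decides whether $\sigma\in\Sigma$.

### 4.2 Finding a first pattern

Put $W_{ij}=d_i^{\mathsf T}Fe_{s_j}$. Since $\partial_rF=Fe_{s_r}d_r^{\mathsf T}F$, we have

$$\partial_jg_i=W_{ij}\,g_j,\qquad \partial_rW_{ij}=W_{ir}W_{rj}. \tag{3}$$

For $u$ and $u'=u+\delta$ in $R$, equation (1) gives the standard perturbation identity $v(u')-v(u)=F(u)\,(P(u')-P(u))\,v(u')$, cf. [18]. Therefore

$$g_i(u')=g_i(u)+\sum_jW_{ij}(u)\,\delta_j\,g_j(u'). \tag{4}$$

These identities let us find the active gaps deterministically, without expanding any rational function.

**Lemma 4.** *The set $A$ and a rational generic point $u^\circ$ can be computed in polynomial time.*

### 4.3 Moving between patterns

Changing one sign at a time does not suffice.

*Example 3.* In Example 1, replace the initial state by states $t_1,\dots,t_\ell$. Let $t_i$ move to $t_{i+1}$ with probability $r_i$ and to $t_{i-1}$ otherwise, where $t_0=b$ and $t_{\ell+1}=a$. The gap of every $r_i$ has the sign of $p-q$. So there are two patterns, and they differ in $\ell$ positions. Weak signs do not help, since points with $p=q$ satisfy all $2^\ell$ choices of weak signs for these gaps.

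In general, gaps may also be tied together by numerical coincidences among the constants. We therefore define the moves algebraically.

**Definition 6 (Block).** For $i,j,k\in A$, write $i\sim_jk$ if the rational function $g_i/g_k$ does not depend on $p_j$. A *block* is an equivalence class of some $\sim_j$ that does not contain $j$.

**Lemma 5.** *Any two patterns are joined by a sequence of patterns in which each step negates the signs on one block.*

It remains to find the blocks. For $i,j\in A$ put $L_{ij}=W_{ij}/g_i$. By (3),

$$\partial_j(g_i/g_k)=(g_i/g_k)\,g_j\,(L_{ij}-L_{kj}).$$

So $i\sim_jk$ iff $L_{ij}=L_{kj}$ as rational functions. Equality at a single point could be accidental. The next lemma shows that the *whole* matrix $\Lambda=L(u^\circ)$, at any one generic point, suffices to rule out such accidents.

Call $Z\subseteq A$ a *module* if $\Lambda_{ir}=\Lambda_{kr}$ for all $i,k\in Z$ and $r\in A\setminus Z$.

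**Lemma 6.** *Every class of $\sim_j$ that does not contain $j$ is maximal among the modules not containing $j$. Consequently, a family $\mathcal B$ of at most $n^2$ subsets of $A$ that includes all blocks can be computed in polynomial time.*

### 4.4 Listing the patterns

Algorithm 1 combines the three steps in a breadth-first search.

**Algorithm 1.** Listing the patterns of an instance

```
1  compute A and a generic point u°                     (Lemma 4)
2  compute the family B                                 (Lemma 6)
3  σ° ← sgn g(u°);  Seen ← {σ°};  Queue ← (σ°)
4  while Queue is not empty
5      σ ← Queue.pop();  output σ
6      for each Z in B
7          σ' ← σ with the signs on Z negated
8          if σ' is not in Seen and σ' is a pattern     (Lemma 3)
9              add σ' to Seen and to Queue
```

**Theorem 4.** *For an interval MC, or an unshared pMC on a box, Algorithm 1 outputs every pattern exactly once. The time before the first output, between consecutive outputs, and after the last output is polynomial in the bit size of the instance.*

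**Corollary 1.**

*(a) Whether an unshared pMC on a box is monotonic in all parameters is decidable in polynomial time.*

*(b) For interval MCs and for simple unshared pMCs on a box, one can decide in polynomial time whether a sufficient order exists, and construct one if so.*

*(c) Suppose that exactly $k$ gaps of an instance take both signs. These gaps and the exhaustive order can be computed in time $|\Sigma|\cdot\mathrm{poly}\le2^k\cdot\mathrm{poly}$, where $\mathrm{poly}$ is a polynomial in the size of the instance.*

The number $k$ need not be known in advance. Since $k\le n$, Theorem 1(a) rules out replacing $2^k$ by $2^{o(k)}$ under ETH.

**Treating shared parameters.** Let $\mathcal M$ be any linear pMC on a box. Its *relaxation* [17] gives each state private copies of its parameters, and is an unshared pMC on a box. Every instantiation of $\mathcal M$ is one of the relaxation. So every reachability order of the relaxation is one for $\mathcal M$. By the chain rule, $\mathcal M$ is increasing in $p$ if no copy of $p$ has a negative sign in any pattern.

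Corollary 1(c) finds every comparison that is valid for the relaxation. This includes those proved from the graph or from parameter-lifting bounds. Techniques that use parameter dependencies, such as the local non-linear programs of [19], can prove further comparisons.

## 5 Related Work

*Monotonicity.* Reachability orders, sufficiency and local monotonicity are due to Spel et al. [19], who later combined them with parameter lifting [20]. Their procedures may answer "unknown". To our knowledge, the complexity of deciding whether a sufficient order exists has not been studied.

*Pre-orders.* Le Roux and Pérez [15] characterise the never-worse relation using level sets and value-monotone paths. They prove coNP-completeness for MCs by reduction from the two-disjoint-paths problem [8]. Our proof of Theorem 2 applies these devices at a tie. Engelen, Pérez and Rao [6,7] compute the equivalence classes of the relation for trivially parametric MCs in polynomial time, and use them to speed up monotonicity checking. Theorem 3 computes the entire relation on orderable graphs, and recognises these graphs.

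*Networks.* Duffin [4] showed that the current directions in a two-terminal resistor network are independent of the resistances exactly when no Wheatstone bridge is embedded. Theorem 2 is a counterpart for chains that need not be reversible. Cenciarelli et al. [1] detect a different directed Wheatstone pattern, the one behind Braess's paradox, in polynomial time. Directed st-numberings are due to Plehn (see [10]) and to Cheriyan and Reif [2]. We use the linear-time construction of Georgiadis and Tarjan [10].

*Interval linear systems.* Lemma 3 is a variant of the Oettli–Prager theorem [16]. Jansson [13] explores the connected solution set of an interval system orthant by orthant with linear programs, and Algorithm 1 follows this idea. A search through closed orthants can take exponential time even when there are only two patterns (Example 3). Lemmas 5 and 6 remove this obstacle. The local search in Lemma 4 is in the spirit of Geelen's matrix completion algorithm [9]. Computing maximal modules by partition refinement is standard [5].

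## 6 Conclusion and Future Work

For interval MCs, and for simple pMCs on a box without shared parameters, sufficient reachability orders can be found in polynomial time whenever they exist, although single comparisons are intractable. At the level of graphs, bridges are the only obstruction.

The algorithms have not been implemented, so their practical merit remains to be evaluated. Algorithm 1 stores all patterns found, and we do not know whether polynomial space and polynomial delay can be achieved together. A further question is whether the results extend to Markov decision processes.

## A Proofs

We use the following observation twice. In an unshared pMC, each $u_j$ occurs linearly in a single row of $I-P(u)$. By Cramer's rule,

$$N_i:=\det(I-P)\cdot g_i$$

is therefore a polynomial that is affine in each parameter. It is a linear combination of determinants, so it can be evaluated at any rational point in polynomial time. The factor $\det(I-P)$ has no zero on the connected set $R$, and thus has constant sign there.

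### A.1 Proof of Theorem 1

*Membership in (a).* Parameters at unreachable states are monotonic. Any other $p_i$ is non-monotonic iff $N_i$ takes both signs on the open box. As $N_i$ is affine in each parameter, this holds iff it takes both signs on the corners. Two corners thus form a certificate.

*Hardness.* Let $K$ be an undirected graph on $\{1,\dots,\ell\}$ without isolated vertices, let $\alpha$ be its independence number, and let $0\le c<\ell$ be an integer. Deciding $\alpha\le c$ is coNP-hard. Under ETH it cannot be done in time $2^{o(\ell)}$ [12]. Put

$$\varphi(x,y)=\sum_{i}x_i\Big(y_i-\sum_{j\text{ adjacent to }i}y_j\Big).$$

The maximum of $\varphi$ on $[0,1]^{2\ell}$ is attained at a corner. At a corner each summand is at most $1$. The $i$th summand is positive only if $y_i=1$ and $y_j=0$ for all neighbours $j$ of $i$, and such indices form an independent set. Conversely, if $x=y$ is the indicator of a largest independent set, then $\varphi=\alpha$. So the maximum is $\alpha$. As $\varphi(0,0)=0$, the function $\psi=c+\frac12-\varphi$ keeps its sign on the open cube iff $\alpha\le c$.

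In the following pMC, all unspecified probability goes to $\bot$.

- $Y_j$ moves to $\top$ with probability $y_j$.
- $B_i$ moves to $Y_i$ with probability $1/\ell$.
- $C_i$ moves to $Y_j$ with probability $1/\ell$ for each neighbour $j$ of $i$.
- $X_i$ moves to $B_i$ with probability $x_i$, and to $C_i$ with probability $1-x_i$.
- $a$ moves to each $X_i$ with probability $1/(2\ell)$.
- $b$ moves to each $C_i$ with probability $1/(2\ell)$, and to $\top$ with probability $(c+\frac12)/(2\ell^2)$.
- $s_I$ moves to $b$ with probability $r$, and to $a$ with probability $1-r$.

This pMC is acyclic, simple and unshared, and has $2\ell+1$ parameters. Moreover,

$$\frac{\partial v_{s_I}}{\partial r}=v_b-v_a=\frac{\psi}{2\ell^2}.$$

So $r$ is monotonic iff $\alpha\le c$, which proves (a).

For (b), redirect the transition of $X_i$ labelled $1-x_i$ to $\bot$. Add a state $X_i'$ that moves to $C_i$ with probability $x_i$, and let $b$ move to $X_i'$ instead of $C_i$. The difference $v_b-v_a$ is unchanged, and each parameter occurs at two states at most.

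Every parametric state except $s_I$ now has $\bot$ as one of its two successors. Hence a sufficient order exists iff $a$ and $b$ are comparable, that is, iff $\alpha\le c$. Also, $v_a$ and $v_b$ are polynomials with non-negative coefficients, so all $x_i$ and $y_j$ are monotonic. Hence all parameters are monotonic iff $\alpha\le c$. ∎

### A.2 Proof of Lemma 1 and Theorem 2

*Proof of Lemma 1.* A number is a convex combination, with positive weights, of finitely many given numbers iff it equals all of them or lies strictly between the least and the greatest. The weights can be chosen separately at each state. The claim follows because (1) has a unique solution. ∎

*Proof of Theorem 2.* $1\Rightarrow2$. A common dominator would give $v_a=v_b$ under all assignments. The assignments form a convex set on which $v_a-v_b$ is continuous and takes both signs. So it has a zero.

$2\Rightarrow3$. Fix an assignment with $v_a=v_b=c$. Every state dominates itself, so $a\ne b$, and therefore $0<c<1$. Put

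$$S^+=\{s: v_s>c\},\qquad S^-=\{s: v_s<c\}.$$

Call a state an *exit* if it is terminal or not flat under $v$. Along any path, the value is constant up to and including the first exit.

From $s\in S^+$, follow a path towards a terminal until its first exit. This exit is $\top$, or by Lemma 1 has a successor of larger value. Repeating the argument from that successor shows that $s$ reaches $\top$ within $S^+$. The case of $S^-$ is symmetric.

A single state meeting all paths from $\{a,b\}$ to the set of exits would dominate both $a$ and $b$. By Menger's theorem, there are thus two disjoint simple paths to exits, one from $a$ and one from $b$. Cut each at its first exit. All their states then have value $c$, so they avoid $S^+$ and $S^-$. Their last states are neither terminal nor flat. By Lemma 1, each has a successor in $S^+$ and one in $S^-$.

$3\Rightarrow1$. Extend the path from $a$ through $S^+$ to $\top$, and the path from $b$ through $S^-$ to $\bot$. This gives two disjoint simple paths. If all their edges have probability close enough to $1$, then $v_a>\frac12>v_b$. Exchanging the roles of $S^+$ and $S^-$ gives an assignment with $v_a<v_b$. ∎

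### A.3 Proof of Lemma 2 and Theorem 3

We may assume that there is a non-terminal state.

*Proof of Lemma 2.* All arcs of $H$ go forward in the numbering, so $H$ is acyclic. Every non-terminal has an incoming and an outgoing arc. Hence every state lies on a path of $H$ from $\bot$ to $\top$. By Lemma 1, every topological numbering of $H$, scaled to run from $0$ to $1$, is a value vector. Let $x^\circ$ be the value vector obtained from the fixed st-numbering.

Suppose that, for some sibling arc $a\to b$, the closure $X$ of $\{a,b\}$ contains no terminal. Contract $X$ to one vertex of $H$ and delete loops. By (C1) the result is acyclic, and every vertex still lies on a path from $\bot$ to $\top$. A scaled topological numbering gives a vector $x$ with $x_\bot=0$ and $x_\top=1$. It is constant on $X$ and strictly increasing along every arc that is not inside $X$.

If $s$, $\mathrm{lo}(s)$ and $\mathrm{hi}(s)$ all lie in $X$, then so do all successors of $s$ by (C1), and $s$ is flat. For any other non-terminal $s$, (C2) shows that neither $\mathrm{lo}(s)\to s$ nor $s\to\mathrm{hi}(s)$ is inside $X$. So $x_{\mathrm{lo}(s)}<x_s<x_{\mathrm{hi}(s)}$. By Lemma 1, $x$ is a value vector, and $x_a=x_b$. Distinct states of a reduced graph have no common dominator. By Theorem 2, the graph is not orderable.

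Conversely, suppose that the graph is not orderable. Then some assignment makes the value decrease along some sibling arc. Move linearly to it from an assignment with value vector $x^\circ$. Stop at the first moment at which some sibling arc $a\to b$ has $v_a=v_b$.

At that moment $v$ is non-decreasing along all sibling arcs. So $\mathrm{lo}(s)$ and $\mathrm{hi}(s)$ have the least and the greatest value among the successors of $s$, and $v$ is non-decreasing along all arcs of $H$. The level set $X=\{s:v_s=v_a\}$ therefore satisfies (C1). It satisfies (C2), because a state whose value equals the least or the greatest value of its successors is flat. It contains no terminal, because it has at least two elements. Hence the closure of $\{a,b\}$ contains no terminal.

Finally, let the graph be orderable. The two ends of a sibling arc are comparable, and $x^\circ$ shows in which direction. So all sibling arcs, and then all arcs of $H$, belong to $\preceq$. If $H$ has no path from $a$ to $b$, then some topological numbering puts $b$ before $a$. It yields a value vector with $x_a>x_b$, so $a\not\preceq b$. ∎

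*Proof of Theorem 3.* We use two facts from [10] about directed graphs in which every vertex is reachable from a root.

- The dominator tree can be computed in linear time.
- Suppose that the root is the only proper dominator of each other vertex. Then one can order the vertices in linear time, root first, so that every other vertex without an arc from the root has an earlier and a later in-neighbour.

Reverse the given graph and add a root with arcs to $\bot$ and $\top$. Let $\rho(s)$ be the child of the root that is an ancestor of $s$, or $s$ itself, in the dominator tree. This is the last dominator of $s$. It is a terminal only if $s$ is. If $\rho(s)\ne s$, then $\rho(t)=\rho(s)$ for every successor $t$ of $s$.

Keep the states with $\rho(s)=s$, and replace each of their edges $(s,t)$ by $(s,\rho(t))$. Paths project under $\rho$ to paths of the new graph, so its non-terminals reach both terminals. A path to a terminal that avoids a kept state $z$ also avoids all states dominated by $z$, so its projection avoids $z$. The new graph is therefore reduced.

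By Lemma 1, the value vectors of the original graph are exactly the vectors $(x_{\rho(s)})_{s\in S}$, where $x$ is a value vector of the reduced graph. So $a\preceq b$ iff $\rho(a)\preceq\rho(b)$. The successors of a removed state are all equivalent. Hence one graph is orderable iff the other is.

Apply the second fact to the reduced graph, reversed and rooted in the same way. Every non-terminal has an earlier and a later successor, so the first and the last state are the terminals. Reversing the order if necessary gives a directed st-numbering.

The graph $H$ has $O(m)$ arcs. To compute a closure $X$, maintain the set of states reachable from $X$ in $H$ and the set of states that reach $X$. Add a state to $X$ once it is in both sets. Apply (C2) whenever an arc $\mathrm{lo}(s)\to s$ or $s\to\mathrm{hi}(s)$ comes to lie inside $X$. All three sets only grow, so each arc is inspected a constant number of times. Each of the $O(m)$ closures thus takes time $O(m)$. The reachability relation of $H$ takes time $O(m^2)$. Lemma 2 completes the proof. ∎

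### A.4 Proof of Lemma 3

Fix $x$ satisfying the first item. By uniqueness in (1), $x=v(u)$ iff $x_s=P(u)(s,\cdot)\,x$ for every non-terminal $s$. In that case $g_i(u)=d_i^{\mathsf T}x$, so $\operatorname{sgn}g(u)=\sigma$. Since $R$ is a product over the states, these equations can be solved for $u$ state by state.

The right-hand side for $s$ is

$$P_0(s,\cdot)\,x+\sum_{i:\,s_i=s}u_i\,d_i^{\mathsf T}x .$$

If $\sigma$ vanishes on the parameters at $s$, this is the constant $P_0(s,\cdot)\,x$. Otherwise it is a non-constant affine function on an open convex set. Its image is then the open interval between its infimum $\mu_s^-x$ and its supremum $\mu_s^+x$. ∎

Feasibility of a rational linear system with strict inequalities is decidable in polynomial time, by maximising a common slack variable.

### A.5 Proof of Lemma 4

Choose a grid $\Gamma_1\times\dots\times\Gamma_n\subseteq R$, where each $\Gamma_j$ consists of $n+1$ rationals of polynomial bit size. For an interval MC, a small grid around $0$ will do. Start at any grid point $u$, and let $Z=\{i:g_i(u)=0\}$.

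Suppose that $W_{ij}(u)\ne0$ for some $i\in Z$ and $j\notin Z$. Then $\partial_jg_i(u)\ne0$ by (3). On the line through $u$ in direction $j$, the polynomials $N_i$ and $N_k$ with $k\notin Z$ are therefore non-zero affine functions. Together they have at most $n$ roots. Change $u_j$ to an element of $\Gamma_j$ that is not a root. The set $Z$ shrinks strictly.

After at most $n$ such steps, $W_{ij}(u)=0$ for all $i\in Z$ and $j\notin Z$. For $u'=u+\delta$, the rows of (4) indexed by $Z$ then read

$$g_Z(u')=W_{ZZ}(u)\operatorname{diag}(\delta_Z)\,g_Z(u').$$

For small $\delta$ this forces $g_Z(u')=0$. A rational function that vanishes on an open set is zero. Hence $A$ is the complement of $Z$, and $u$ is generic. Each step requires only linear algebra at grid points. ∎

### A.6 Proof of Lemma 5

Call $u\in R$ *regular* if it is generic and $L_{ij}(u)\ne L_{kj}(u)$ whenever $i\not\sim_jk$. The other points of $R$ lie in the zero set of a non-zero polynomial.

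Take generic points with the two given patterns. As $R$ is open and connected, they are joined in $R$ by a path of finitely many axis-parallel segments. Translate the whole path by a small vector. The path stays in $R$, and its ends keep their patterns. The translations that make some end of a segment non-regular lie in the zero set of a non-zero polynomial. So we may assume that the ends of all segments are regular.

Consider a segment $u'=u+te_j$ that starts at the regular point $u$. If $j\notin A$, then $g$ is constant on the segment by (4). So let $j\in A$. Row $j$ of (4) gives

$$g_j(u')\,\big(1-tW_{jj}(u)\big)=g_j(u)\ne0 .$$

Thus neither factor on the left vanishes on the segment. It follows that

$$y(t):=t\,g_j(u')=\frac{t\,g_j(u)}{1-tW_{jj}(u)}$$

is continuous and strictly monotone there. For $i\in A$, row $i$ of (4) becomes

$$g_i(u')=g_i(u)\,\big(1+L_{ij}(u)\,y(t)\big).$$

So $g_i$ has at most one zero on the segment, and it changes sign at that zero. Another active gap $g_k$ vanishes at the same point iff $L_{kj}(u)=L_{ij}(u)$. By regularity, this holds iff $k\sim_ji$.

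Hence all but finitely many points of the segment are generic. At each exceptional point, the signs on exactly one class of $\sim_j$ are negated. This class does not contain $j$, because $g_j$ has no zero on the segment. So it is a block. ∎

### A.7 Proof of Lemma 6

We make two claims.

*Claim 1. Every class $Z$ of $\sim_j$ is a module.* For $i,r\in A$, the identities (3) give

$$\partial_rL_{ij}=\frac{W_{ir}W_{rj}}{g_i}-\frac{W_{ij}W_{ir}\,g_r}{g_i^2}=g_r\,L_{ir}\,(L_{rj}-L_{ij}).$$

Let $i,k\in Z$ and $r\in A\setminus Z$. Differentiating the identity $L_{ij}=L_{kj}$ in $p_r$ yields

$$g_r\,(L_{rj}-L_{ij})\,(L_{ir}-L_{kr})=0 .$$

The first factor is a non-zero rational function because $r\in A$. So is the second, because $r\not\sim_ji$. Hence $L_{ir}=L_{kr}$, and in particular $\Lambda_{ir}=\Lambda_{kr}$.

*Claim 2. A non-empty module $Z$ with $j\notin Z$ lies within one class of $\sim_j$.* Apply (4) at $u^\circ$, with $u'=u^\circ+\delta$. Since $Z$ is a module, the scalar

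$$\gamma(u')=1+\sum_{r\in A\setminus Z}\Lambda_{ir}\,\delta_r\,g_r(u')$$

is the same for all $i\in Z$. The rows of (4) indexed by $Z$ read

$$g_Z(u')=\gamma(u')\,g_Z(u^\circ)+W_{ZZ}(u^\circ)\operatorname{diag}(\delta_Z)\,g_Z(u').$$

For small $\delta$ we obtain

$$g_Z(u')=\gamma(u')\,\big(I-W_{ZZ}(u^\circ)\operatorname{diag}(\delta_Z)\big)^{-1}g_Z(u^\circ).$$

The factor $\gamma$ cancels in every ratio $g_i/g_k$ with $i,k\in Z$. Near $u^\circ$, such a ratio therefore depends only on $\delta_Z$. Its derivative in $p_j$ vanishes on an open set, and hence identically. This proves Claim 2.

Now let $Z$ be a class of $\sim_j$ with $j\notin Z$. It is a module by Claim 1. By Claim 2, no larger module avoids $j$.

To compute the maximal modules avoiding $j$, start with the single part $A\setminus\{j\}$. While there are a part $Y$ and an index $r\in A\setminus Y$ such that column $r$ of $\Lambda$ is not constant on $Y$, split $Y$ by the values in that column. There are fewer than $n$ splits. A module contained in $Y$ is never split, since $r$ lies outside it. At the end, every part is a module. So the final parts are exactly the maximal modules avoiding $j$.

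Let $\mathcal B$ collect these parts for all $j\in A$. It has at most $n^2$ members and includes every block. ∎

### A.8 Proof of Theorem 4 and Corollary 1

*Proof of Theorem 4.* By Lemmas 4 and 6, lines 1–3 take polynomial time and produce a pattern. Every candidate $\sigma'$ has support $A$, so it is a pattern iff the system of Lemma 3 is feasible. Only patterns enter the queue, each at most once. By Lemmas 5 and 6, all patterns are reached.

Each iteration of the while loop outputs one pattern and solves at most $n^2$ linear programs of polynomial size. If the set Seen is stored as a trie, each access takes $O(n)$ steps. ∎

*Proof of Corollary 1.* A strict inequality between continuous functions that holds somewhere on $R$ also holds at a generic point. So a gap takes both signs iff two patterns differ in its position. Running Algorithm 1 until it stops or produces a second output decides whether $|\Sigma|=1$ in polynomial time.

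(a) Delete the states that are unreachable from $s_I$. Their parameters are trivially monotonic. By (2), the remaining parameters are all monotonic iff $|\Sigma|=1$.

(b) For each two successors $a,b$ of a parametric state, add a new unreachable state. It moves to $a$ and $b$ with probabilities $p$ and $1-p$, where $p\in(0,1)$ is a new parameter. The result is an instance of the same kind, and the values of the old states are unchanged.

Up to sign, its gaps are exactly the differences $v_a-v_b$ that a sufficient order must resolve. So a sufficient order exists iff the extended instance has a single pattern. In that case, the reflexive and transitive closure of the comparisons recorded in this pattern is such an order.

(c) Two patterns can differ only in the $k$ positions in question, so $|\Sigma|\le2^k$. These positions are read off the list of patterns. Finally, $a\not\preceq b$ iff $v_a>v_b$ at some generic point. This holds iff, for some $\sigma\in\Sigma$, the system of Lemma 3 remains feasible after adding $x_a>x_b$. This takes $|\Sigma|\cdot|S|^2$ linear programs. ∎
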